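# How far can the quantum initialization of cluster centres be sped up?

Claude

*Autonomous unpublished manuscript*

**Abstract** Aïmeur, Brassard and Gambs choose $k$ initial cluster centres among $n$ points by repeatedly taking the point whose sum of distances to the previous centres is largest. Their quantum algorithm makes $O(k^2\sqrt n)$ queries to a distance oracle, against a lower bound of $\Omega(\sqrt n)$. We prove that, for computing these centres exactly, their algorithm is optimal up to a constant factor whenever $2\le k\le n^{1/4-\varepsilon}$, for any fixed $\varepsilon>0$. We also show that it can be improved when the distances are coarse: if they are integers in an interval of length $R$, then $\tilde O(k^{3/2}\sqrt{nR})$ queries suffice. For the same values of $k$ and every $R$ above a constant multiple of $\log n$, the better of the two algorithms is optimal up to logarithmic factors. For $n^{1/4}\le k\le n^{1-\varepsilon}$ and unrestricted distances, we prove a lower bound of $\Omega(k^{4/3}n^{2/3-\varepsilon})$, which we do not know to be tight.

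**Keywords** Clustering · Greedy algorithms · Quantum query complexity · Lower bounds · Variable-time search

## 1 Introduction

Suppose that you must pick a few well-scattered representatives from an enormous collection of records. You proceed greedily, always adding the record whose total distance to those already picked is largest. A quantum computer finds each new record by Grover's algorithm. However, every search recomputes the totals from scratch, although they differ from the previous ones by a single term. A classical program would keep running sums. Is there a quantum substitute for them?

This is the "smart" initialization of cluster centres of Aïmeur et al. (2013, Sect. 7.3). Their algorithm uses $O(k^2\sqrt n)$ distance queries, whereas running sums give $O(kn)$ classically, and the quantum lower bound in their Table 1 is $\Omega(\sqrt n)$. The quadratic dependence on $k$ looks wasteful, since a proposed list of $k$ centres can be *checked* with $O(k\sqrt n)$ queries. The same greedy rule is used for max-sum dispersion (Ravi et al. 1994), and it defines the maximum adjacency order used in minimum cut algorithms (Stoer and Wagner 1997).

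We show that the quadratic dependence is unavoidable for $k\le n^{1/4-\varepsilon}$, and that it is governed by the precision of the distances. Let the distances be integers in an interval of length $R\ge C\log n$, where $C$ depends only on $\varepsilon$. For these values of $k$, computing the greedy centres exactly has quantum query complexity

$$\tilde\Theta\Big(k^{3/2}\sqrt{n\min\{k,R\}}\Big),$$

where the tilde hides powers of $\log n$. When $R\ge Ck\log n$, the complexity is $\Theta(k^2\sqrt n)$, with no hidden logarithm. The hard datasets can be taken Euclidean, in high dimension.

We know of no earlier improvement to either bound of Aïmeur et al. for this problem. Later work on quantum clustering treats other tasks, such as $D^2$-sampling (Shah and Jaiswal 2024), coresets (Xue et al. 2023) and approximate $k$-means iterations (Cornelissen et al. 2023). Closest to our lower bound is the multi-round search of Wang et al. (2024), in which the solution of each search unlocks the next one; see also Chung et al. (2021) on hash chains. We borrow from Wang et al. the idea of controlling progress over blocks of logarithmically many rounds.

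Our setting adds two difficulties. First, a distance oracle has no locks, so they must be built from entries that can be read at any time. Second, all the searches share their expensive part, namely the distances to the early centres, so we must rule out amortizing this part across rounds.

The paper is organized as follows. Section 2 recalls the quantum tools and Sect. 3 describes the model. Section 4 gives the faster algorithm. Section 5 proves a lower bound for an auxiliary problem, which Sect. 6 encodes into distances. Section 7 summarizes the results and what remains open.

## 2 Quantum tools

Unless stated otherwise, algorithms must succeed with probability at least $2/3$. We write $[m]=\{1,\ldots,m\}$. Besides the search algorithm of Grover (1997) and the maximum finding of Dürr and Høyer (1996), which examine $n$ candidates with $O(\sqrt n)$ evaluations, we use three known results.

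*Amplitude amplification* (Brassard et al. 2002). If a circuit succeeds with amplitude $a$, one round of amplification uses the circuit or its inverse three times and multiplies the successful component by $3-4a^2$. If $a\ge a_0$, a success is observed with probability $1-\eta$ after $O(\lceil 1/a_0\rceil\log(1/\eta))$ uses.

*Mean estimation* (Brassard et al. 2002). The mean of a list of numbers in $[0,R]$ can be estimated within $R/h$, with probability $1-\eta$, using $O(h\log(1/\eta))$ queries.

*Direct sum* (Lee et al. 2011, Corollary 5.3). For every function on strings over a finite alphabet, possibly partial and non-Boolean, the quantum query complexity of solving $P$ independent instances is $\Theta(P)$ times that of solving one.

## 3 Initialization in the black-box model

The dataset is $\{0,\ldots,n-1\}$. An oracle, which may be queried in superposition, returns the symmetric distance $Dist(x,y)$. The distances have *range* $R\ge1$ if $Dist(x,y)\in\{D,D+1,\ldots,D+R\}$ for all $x\neq y$, where $D$ is a known offset. We count only queries.

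**Definition 1** (Greedy centres) Given a first centre $\mu_1$ and $2\le k\le n$, the *greedy centres* are defined by letting $\mu_{t+1}$ maximize

$$S_t(x)=\sum_{j=1}^t Dist(x,\mu_j)$$

over $x\notin\{\mu_1,\ldots,\mu_t\}$, for $1\le t<k$. Ties go to the smallest index.

Aïmeur et al. draw $\mu_1$ at random and do not explicitly exclude previous centres. Our lower bound also holds under these conventions, and for any way of breaking ties.

Their algorithm performs one maximum finding per centre. No logarithmic factor is needed to control its errors, thanks to the backtracking technique of Feige et al. (1994).

**Lemma 1** (The algorithm of Aïmeur et al.) *The greedy centres can be computed with $O(k^2\sqrt n)$ queries.*

*Proof* Keep a tentative list of centres and the sum attained by each. In one move, search for a point that should have been preferred to some centre of the list. If one is found, delete the last centre. Otherwise, if the list is incomplete, extend it by maximum finding. A move costs $O(k\sqrt n)$ queries and never alters a complete correct list.

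Until such a list is reached, consider the length of the longest correct prefix minus the number of centres after it. Each move increases this quantity by one with probability at least $0.9$, and otherwise decreases it by at most one. Hence $O(k)$ moves suffice. □

## 4 A faster algorithm for distances of small range

A point can be eliminated cheaply in two ways. If it is far behind the leader, a rough estimate of its sum shows this. If it has gained no ground since a recent step, at which it did not win, a few recent distances show that it cannot win now. A point cannot often escape both tests, because it cannot keep gaining ground while staying close behind.

Subtract the offset, so that $D=0$. Let $v_t(x)=S_t(x)-x/n$ and $\theta_t=v_t(\mu_{t+1})$. The values $v_t(x)$ are distinct multiples of $1/n$, and $\theta_t$ is their maximum over the unchosen points. For a threshold $\theta$, define the *deficits*

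$$\mathrm{def}^{\,\theta}_t(x)=\lceil\theta-v_t(x)\rceil,\qquad \mathrm{def}_t(x)=\lceil\theta_t-v_t(x)\rceil .$$

A point $x\notin\{\mu_1,\ldots,\mu_t\}$ satisfies $\mathrm{def}_t(x)\ge0$, and $\mathrm{def}_j(x)\ge1$ for all $j<t$. Call it *marked* if $v_t(x)\ge\theta$, that is, if $\mathrm{def}^{\,\theta}_t(x)\le0$.

Let $\ell=\lceil\log_3k\rceil$. We define tests $0,\ldots,\ell$, all of which reject the centres already chosen. For $i<\ell$, test $i$ rejects $x$ in either of the following cases.

1. We have $\mathrm{def}^{\,\theta}_t(x)\ge \mathrm{def}_j(x)$ for some $j$ with $\max\{1,t-3^i\}\le j<t$. Since the $\theta_j$ are known, the differences between these deficits depend only on the distances from $x$ to the last $3^i$ centres.
2. An estimate of $\mathrm{def}^{\,\theta}_t(x)$, accurate within $kR/3^i$ except with probability $n^{-3}$, exceeds $kR/3^i$.

Test $\ell$ computes $v_t(x)$ exactly and rejects $x$ unless it is marked. Test $i$ costs $O(3^i\log n)$ queries, and it rejects a marked point with probability at most $n^{-3}$.

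For $i<\ell$, let $A_{t,i}$ be the set of points unchosen at step $t$ such that $\mathrm{def}_t(x)\le2kR/3^i$ and $\mathrm{def}_t(x)<\mathrm{def}_j(x)$ for $\max\{1,t-3^i\}\le j<t$. Put

$$B_t=1+\sum_{i<\ell}9^i\,|A_{t,i}|/n .$$

**Lemma 2** (Few points survive on average) *We have $\sum_{t<k}B_t\le k+6\ell k^2R$.*

*Proof* Fix $x$ and $h=3^i<k$. Among $h$ consecutive steps, those with $x\in A_{t,i}$ have strictly decreasing integer deficits in $[0,2kR/h]$, so there are at most $3kR/h$ of them. At most $2k/h$ such blocks cover all the steps. Thus $x\in A_{t,i}$ for at most $6k^2R/9^i$ values of $t$. □

We combine the tests by variable-time search (Ambainis 2010), using the recursive tripling of Høyer et al. (2003) and Ambainis et al. (2023). We include a proof because we need a version that remains sound when its budget is too small.

**Lemma 3** (Certifying a threshold) *There is a procedure* quant_certify$(\theta,B)$ *that makes $\tilde O(\sqrt{nB}+k)$ queries and behaves as follows, except with probability $n^{-3}$. It refuses if $\theta\le\theta_t$, and it accepts if $\theta>\theta_t$ and $B\ge B_t$.*

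*Proof* Let $\pi_i$ be the probability that a uniform point passes tests $0,\ldots,i$, and let $\rho=1/(8\sqrt{B\ell})$. Circuit $\mathsf C_0$ prepares a uniform point and a coin that shows heads with amplitude $\rho$. It succeeds if the coin shows heads and the point passes test $0$. Circuit $\mathsf C_{i+1}$ applies one round of amplification to $\mathsf C_i$ and requires in addition that test $i+1$ be passed. Thus $\mathsf C_i$ costs $O((i+1)3^i\log n)$ queries, and its success amplitude is

$$a_i=\rho\,3^i\sqrt{\pi_i}\,\prod_{j<i}\big|1-\tfrac43a_j^2\big|\le\rho\,3^i\sqrt{\pi_i}.$$

For each $i<\ell$, use $O(\ell\log n)$ runs of $\mathsf C_i$ to distinguish $a_i^2\le1/(64\ell)$ from $a_i^2\ge1/(16\ell)$, and refuse if the latter is indicated. Then amplify $\mathsf C_\ell$ enough to detect an amplitude of $\rho3^\ell/(2\sqrt n)$, and accept if no success is observed. The cost is as stated.

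If $\theta\le\theta_t$, a marked point exists, so $\pi_\ell\ge1/(2n)$. Either some $a_i^2$ with $i<\ell$ is at least $1/(16\ell)$, or the product in the formula for $a_\ell$ is at least $11/12$, giving $a_\ell\ge\rho3^\ell/(2\sqrt n)$. The procedure refuses in both cases.

If $\theta>\theta_t$, then $\pi_\ell=0$. For $i<\ell$ we have $\pi_i\le|A_{t,i}|/n+n^{-3}$, hence $9^i\pi_i\le B_t$. When $B\ge B_t$, this gives $a_i^2\le1/(64\ell)$, and the procedure accepts. □

**Algorithm 1** quant_greedy_centres$(\mu_1,k,R)$

For $t=1,\ldots,k-1$, perform the following steps with $B=1,2,4,\ldots$ until $\mu_{t+1}$ is set.

1. Run a binary search over the multiples of $1/n$, starting from $lo=-1$ and $hi=kR+1$. Move $hi$ to the midpoint $\theta$ if quant_certify$(\theta,B)$ accepts, and move $lo$ there otherwise. Stop when $hi=lo+1/n$.
2. Let $x$ be the point for which $lo+x/n$ is an integer. If $x$ is unchosen and $v_t(x)=lo$, set $\mu_{t+1}=x$ and $\theta_t=lo$.

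**Theorem 1** (Quantum initialization for small range) *For distances of range $R$, the greedy centres can be computed with $\tilde O(k^{3/2}\sqrt{nR})$ queries.*

*Proof* By Lemma 1, we may assume that $R\le k$. Suppose that no call to quant_certify errs. Then $hi>\theta_t$ at all times, so any centre set by Algorithm 1 is correct. Once $B\ge B_t$, we also have $lo\le\theta_t$ at all times, so the search ends with $lo=\theta_t$. By the Cauchy–Schwarz inequality and Lemma 2, the total cost is

$$\sum_{t<k}\tilde O\big(\sqrt{nB_t}+k\big)=\tilde O\big(k^{3/2}\sqrt{nR}+k^2\big)=\tilde O\big(k^{3/2}\sqrt{nR}\big).$$

Such a run makes $O(k\log^2n)$ calls, so it occurs with probability $1-o(1)$. We abort any run that exceeds the bound. □

## 5 A relay of searches

We now define a chain of searches over one set of rows. Each row has a *type*, which is expensive to read because it is a sum of many shares. In round $t$, we look for the rows of type at most $t$ that have even parity on a secret set of columns. These rows spell the secret set of the next round.

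### 5.1 The problem and its hard distribution

Let $d,r,Q,N,K,w$ be positive integers such that $Q$ divides $N$. Put $L=2d+1$, $g=Lr$ and $M=Q^r$.

There are $g$ *groups* of $N$ *rows*, the groups being indexed by $(i,l)\in[L]\times[r]$. Each row has a public *digit* in $[Q]$, and each digit occurs $N/Q$ times per group. The *columns* are the pairs $(i,y)\in[L]\times[Q]^r$. A *key* is a set of $L$ columns, one for each $i$. Its digit number $(i,l)$ is the $l$th coordinate of its $i$th column. A set $X$ containing one row per group *spells* the key $Y(X)$ whose digits are those of its rows.

**Definition 2** (Relay problem) For each row $x$, the input contains one bit per column and $w$ integer *shares* of absolute value at most $20K\ln M$. The shares add up to the *type* $\tau(x)\in[K+1]$. A query reads one bit or one share. The key $Y_1$ is fixed, and the following is promised.

- For $t=1,\ldots,K$, each group contains exactly one row of type at most $t$ whose bits on $Y_t$ have even parity. This row has type $t$. These rows are the *winners* $X_t$, and $Y_{t+1}=Y(X_t)$.
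- The keys $Y_1,\ldots,Y_K$ are pairwise disjoint.

The output is $Y_{K+1}$.

**Theorem 2** (Lower bound for the relay problem) *Fix $r$ and $\delta\in(0,1)$, and let $d=\lceil10/\delta\rceil$. If $M$ is sufficiently large and*

$$Q^2\le N,\qquad 2\le K\le N^{1/4},\qquad Kw\sqrt N\le M^{1-\delta},\tag{1}$$

*then the relay problem requires $\Omega(Kw\sqrt N)$ quantum queries.*

The rest of this section proves the theorem. Note that (1) implies $K^3\le M$ and $Nw\le M^2$. We write $\infty$ for the type $K+1$.

Let $\mathcal L_0$ be the distribution on $\{a\in\mathbb Z^w:\sum_h a_h=0\}$ proportional to $\exp(-\|a\|_1/(K+1))$. For $s\in[K+1]$, let $\mathcal L_s$ be obtained from $\mathcal L_0$ by adding $s$ to a uniformly random coordinate. We draw an input as follows.

1. The types are independent. Each $t\le K$ has probability $1/(2K)$, and $\infty$ has probability $1/2$.
2. The keys $Y_2,\ldots,Y_{K+1}$ are uniform, and independent of each other and of the types.
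3. In each group, the winner of round $t$ is uniform among the rows of type $t$ whose digit is the one prescribed by $Y_{t+1}$. If there is no such row, it is the first row with that digit.
4. The bits of row $x$ are uniform subject to having, on each $Y_t$ with $t\le K$, the parity
$$b_t(x)=I\{\tau(x)\le t\text{ and }x\notin X_t\},$$
where $I\{\cdot\}$ is the indicator function.
5. The shares of row $x$ are drawn from $\mathcal L_{\tau(x)}$.

Let $\mathcal T$ be the event that $Y_1,\ldots,Y_K$ are disjoint and that every combination of a group, a digit and a type $t\le K$ occurs in at least $N/(4KQ)$ rows. It depends only on $\tau$ and $X=(X_1,\ldots,X_K)$. Outside $\mathcal T$, the bits may be chosen arbitrarily. Some two keys meet with probability at most $LK^2/M$, and each of the counts is binomial with mean $N/(2KQ)\ge N^{1/4}/2$. By Chernoff's bound, $\Pr[\mathcal T]=1-o(1)$.

The shares are also small with probability $1-o(1)$. Indeed, $\mathcal L_0$ is a product of symmetric log-concave laws conditioned on a zero sum. Convolution preserves symmetry and log-concavity, so the conditioning multiplies the law of $a_h$ by a non-increasing function of $|a_h|$. This can only lighten its tails, which gives $\Pr[|a_h|\ge z]\le2e^{-z/(K+1)}$. A union bound over the $gNw$ shares shows that the input satisfies Definition 2 with probability $1-o(1)$.

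### 5.2 Purified oracles

By doubling the number of queries, we may assume that each one is designated in advance as a controlled bit query, in phase form, or as a controlled share query. For fixed $(\tau,X)$, we keep the random bits and shares in superposition in additional registers. Changing the basis of these registers does not affect the output, even if the change depends on $(\tau,X)$.

The first change of basis makes a share query depend only weakly on the type. It turns an adversary matrix in the style of Ambainis (2002) into something like a fractional query (Cleve et al. 2009).

**Lemma 4** (Share queries are weak) *We may assume that every share register starts in a fixed state, and that querying a share of row $x$ applies a unitary $V_{\tau(x)}$ to the algorithm's registers and the share register of $x$, where $\|V_s-V_{s'}\|\le\zeta:=18/w$ for all types $s,s'$.*

*Proof* Let $\phi_s=\sum_a\sqrt{\mathcal L_s(a)}\,|a\rangle\in\ell^2(\mathbb Z^w)$, and let $\mathsf O$ be the query operator, which reads the requested coordinate of $a$. Fix $s\ge1$. For $h\in[w]$ and each $a$ of sum zero, put $a'=a+s\,\mathbf e_h$ and

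$$\Gamma_h|a'\rangle=\frac1w\sqrt{\frac{\mathcal L_0(a)}{\mathcal L_s(a')}}\;|a\rangle .$$

Let $\Gamma_h$ vanish on the other basis states. Since

$$\mathcal L_s(a')=\frac1w\sum_{h'}\mathcal L_0(a'-s\,\mathbf e_{h'})\ge e^{-2}\mathcal L_0(a),$$

we have $\|\Gamma_h\|\le e/w$. Direct substitution shows that $\Gamma=\sum_h\Gamma_h$ satisfies $\Gamma\phi_s=\phi_0$ and $\Gamma^\dagger\phi_0=\phi_s$, while $\Gamma\phi_0=\Gamma^\dagger\phi_s=0$. Therefore the unitary $U_s=\exp\big(\frac\pi2(\Gamma-\Gamma^\dagger)\big)$ maps $\phi_s$ to $\phi_0$.

A query to share $h$ commutes with $\Gamma_{h'}$ and its adjoint for all $h'\ne h$. Moreover, $\|\Gamma_h-\Gamma_h^\dagger\|=\|\Gamma_h\|$, since $\Gamma_h$ acts between orthogonal subspaces. Hence $\|[\mathsf O,\Gamma-\Gamma^\dagger]\|\le2e/w$, and $V_s=U_s\mathsf OU_s^\dagger$ is within $\pi e/w<9/w$ of $\mathsf O$. □

For the bits, we use the Fourier basis, as in the compressed oracle of Zhandry (2019). On $\mathcal T$, the bits of row $x$ are uniform on an affine space. Consider the characters indexed by the sets of columns $\alpha$ with $|\alpha\cap Y_t|\le d$ for all $t\le K$. There is exactly one such set in each class modulo symmetric differences with keys, so these characters form an orthonormal basis. The register starts in $|\emptyset\rangle$, and a query to column $y$ of row $x$ acts by

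$$|\alpha\rangle\mapsto\begin{cases}(-1)^{b_t(x)}\,|\alpha\oplus(Y_t\setminus\{y\})\rangle&\text{if }y\in Y_t\text{ and }|\alpha\cap(Y_t\setminus\{y\})|=d,\\ |\alpha\oplus\{y\}\rangle&\text{otherwise.}\end{cases}\tag{2}$$

Let $Z_m$ be the operator defined by (2), on all sets $\alpha$, when only the keys $Y_1,\ldots,Y_m$ are taken into account. If $y$ lies in several of them, only the first is used. This is a signed permutation, even outside $\mathcal T$, and it increases $|\alpha|$ by at most one. On $\mathcal T$, the true oracle is $Z_K$.

Let $\Pi_t$ project on the basis states in which the set $\alpha$ of the queried row contains at least $d$ columns of one of $Y_{t+1},\ldots,Y_K$. For $m\ge t$, the operators $Z_m$ and $Z_t$ agree on all other basis states. Thus every vector $v$ satisfies

$$\|(Z_m-Z_t)v\|\le2\|\Pi_tv\|.\tag{3}$$

### 5.3 Measuring the dependence on future types

Set

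$$\Lambda=4^{g+7},\qquad c=(24g\Lambda)^{-2},\qquad \nu=\frac{(4g\Lambda)^2}{N},\qquad \lambda=\min\Big\{K-1,\Big\lfloor\frac{\log_2M}{g+2}\Big\rfloor\Big\}.$$

Consider an algorithm whose queries are divided into $J=\lfloor(K-1)/\lambda\rfloor$ *slices* of $q=\lfloor c\lambda w\sqrt N\rfloor$ queries each. The total $T=Jq$ is $\Omega(Kw\sqrt N)$ and is at most $cKw\sqrt N$. We shall show that the algorithm fails. From (1) and the choice of $c$,

$$T\le M^{1-\delta},\qquad K\nu\zeta\,T\le\tfrac12,\qquad 2\Lambda\zeta q/\sqrt N\le\lambda.\tag{4}$$

In the *truncated run*, slice $\sigma$ uses $Z_{\sigma\lambda}$ instead of $Z_K$. Let $\psi_\sigma$ be the state of this run after slice $\sigma$, and let $\psi_0$ be the initial state.

Fix a slice $\sigma$, and put $t_0=(\sigma-1)\lambda$ and $t_1=\sigma\lambda$. We condition on the *past*, which consists of the rows of type at most $t_0$, their types, and $X_1,\ldots,X_{t_0}$. The other rows are called *free*. Their types remain independent: each $s\in(t_0,K]$ has probability $p=1/(2K-t_0)$, and $\infty$ has probability $Kp$.

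In the *reference distribution*, the free rows receive types $\xi$ with this law, but each $X_s$ with $s>t_0$ consists of an independent uniform row from every group. As before, $Y_{s+1}=Y(X_s)$. For $t_0\le t\le t_1$, let $\tau^{(t)}$ list the true types of the free rows, with the winners of rounds $t_0+1,\ldots,t$ reset to $\infty$.

**Lemma 5** (Change of distribution) *For every non-negative function $F$ of $\xi$, of $X_{t_0+1},\ldots,X_t$ and of the keys,*

$$\mathbb E\big[I\{\mathcal T\}\,F(\tau^{(t)},\ldots)\big]\le4^{g\lambda}\,\mathbb E_{\rm ref}\big[F(\xi,\ldots)\big].$$

*Proof* On $\mathcal T$, the types $\tau$ can be recovered from $\tau^{(t)}$ and these winners. Each winner makes $\tau$ less likely than $\tau^{(t)}$ by a factor $K$. Given $\tau$, it is chosen with probability at most $\frac1Q\cdot\frac{4KQ}N$. It therefore contributes at most $4/N$, against $1/N$ in the reference distribution. There are at most $g\lambda$ such winners. The keys after $Y_{t+1}$ are uniform and independent of these variables under both distributions. □

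For a vector-valued function $f$ of $\xi$ and of the winners, a free row $x$ and a type $s$, let

$$\Delta_{x,s}f=f|_{\xi(x)=s}-f|_{\xi(x)=\infty}.$$

For a set $A$ of pairs $(x,s)$ with distinct free rows, let $\Delta_A$ be the product of these commuting operators. Define

$$\|f\|_t^2=\sum_A\nu^{|A|}\,\mathbb E_{\rm ref}\|\Delta_Af\|^2,\tag{5}$$

where $A$ ranges over such sets with all their types in $(t,K]$, including $A=\emptyset$. This norm is non-increasing in $t$, and its square is at least $\mathbb E_{\rm ref}\|f\|^2$. It charges for any work done in advance on the rows that may win later.

**Lemma 6** (Properties of the norm)

(a) *Let $U$ be a unitary that depends on $\xi$ and on the winners, but is unchanged when the type of a row changes from one value above $t$ to another. Then $\|Uf\|_t=\|f\|_t$.*

(b) *Consider a share query in which, for fixed winners, each row is given either its type $\xi(x)$ or a fixed type. It multiplies $\|f\|_t$ by at most $1+K\nu\zeta$.*

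(c) *Suppose that $t>t_0$ and that $f$ does not depend on $X_t$. Let $f'=\sum_S\Delta_{S\times\{t\}}f$, where $S$ ranges over the non-empty sets of free rows in $X_t$. Then $\|f'\|_t\le\|f\|_{t-1}/(2\Lambda)$.*

*Proof* In (a), $U$ commutes with every $\Delta_A$ in (5).

For (b), fix the winners and the queried row $x$, noting that different queried rows give orthogonal components. If $x$ has a fixed type, (a) applies. Otherwise, let $A$ be a set that does not involve $x$. Its term in (5) is unchanged. Write $f_s=(\Delta_Af)|_{\xi(x)=s}$. The term of $A\cup\{(x,s)\}$ is controlled by

$$\|V_sf_s-V_\infty f_\infty\|^2\le\|f_s-f_\infty\|^2+\zeta\big(\|f_s\|^2+\|f_\infty\|^2\big).$$

Summed over $s\in(t,K]$, the excess is at most $(\zeta/p)\,\mathbb E_{\xi(x)}\|\Delta_Af\|^2$. Since $1/p\le2K$, the squared norm grows by a factor of at most $1+2K\nu\zeta$.

For (c), fix a set of $m\ge1$ groups, and consider the summand of $f'$ in which $S$ consists of the winners of these groups. It is taken to be zero if one of them is not free. Its squared norm is an average over $N^m$ choices of $S$. The difference $\Delta_A\Delta_{S\times\{t\}}f$ vanishes if $A$ involves a row of $S$. The remaining pairs $(A,S)$ index distinct terms of $\|f\|_{t-1}^2$, where they have coefficient $\nu^{|A|+m}$. The summand thus has norm at most $(\nu N)^{-m/2}\|f\|_{t-1}$. Adding over the sets of groups gives the factor $(1+\frac1{4g\Lambda})^g-1\le\frac1{2\Lambda}$. □

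Given the past, $\psi_{\sigma-1}$ is a function of the types of the free rows. It depends on them only through share queries, because $b_s(x)=0$ for every free row and every $s\le t_0$. By Lemma 6 and (4),

$$\|\psi_{\sigma-1}\|_{t_0}\le(1+K\nu\zeta)^T<2.\tag{6}$$

### 5.4 Progress within one slice

For a vector $v$ depending on $(\tau,X)$, write $\|v\|_{\mathcal T}=(\mathbb E[I\{\mathcal T\}\|v\|^2])^{1/2}$.

**Lemma 7** (A slice does not reach the later keys) *Run slice $\sigma$ from $\psi_{\sigma-1}$, once with $Z_K$ and once with $Z_{t_1}$. The resulting states differ in $\|\cdot\|_{\mathcal T}$ by at most*

$$16\cdot2^{(g+2)\lambda}\big(\Lambda^{-\lambda}+qM^{-4}\big).$$

*Proof* It suffices to prove the bound for each fixed past. We approximate both runs by the same sum of terms, of two kinds.

- A *waiting term* of level $t$, with $t_0<t\le t_1$, is a function $f$ of $\xi$ and $X_{t_0+1},\ldots,X_{t-1}$. Its *weight* is $\Lambda^{t-1-t_0}\|f\|_t$.
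- A *finished term* of level $t$, with $t_0\le t\le t_1$, is a function $f$ of $\xi$ and $X_{t_0+1},\ldots,X_t$. Its weight is $\Lambda^{t-t_0}\|f\|_t$.

A term of level $t$ stands for the vector obtained by substituting $\xi=\tau^{(t)}$ and the true winners. Identities between such vectors are required only on $\mathcal T$.

*Opening a round.* Let $f$ be a finished term of level $t-1<t_1$. The list $\tau^{(t-1)}$ is obtained from $\tau^{(t)}$ by changing the types of the rows of $X_t$ from $\infty$ to $t$. Hence

$$f(\tau^{(t-1)})=f(\tau^{(t)})+f'(\tau^{(t)}),$$

with $f'$ as in Lemma 6(c). On the right, $f$ is a waiting term of level $t$ with at most the original weight. The term $f'$ is a finished term of level $t$ with at most half that weight. We repeat this with $f'$ until we reach a finished term of level $t_1$, which we *discard*. In this way, any finished term is replaced by waiting terms and one discarded term, whose total weight is at most twice its own.

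We begin by applying this to $\psi_{\sigma-1}$, which is a finished term of level $t_0$. By (6), the resulting total weight is at most $4$. The unitaries between queries are applied to every waiting term and preserve its weight.

Now let $f$ be a waiting term of level $t$. Define the *apparent type* of a row as the least $s\in(t_0,t)$ such that the row belongs to $X_s$, if there is one. Otherwise, it is the type given by $\xi$ or by the past. Apparent types depend only on the arguments of $f$. After substitution they equal the true types, except that the rows of $X_t$ appear to have type $\infty$.

*Share queries.* Apply to $f$ the query with apparent types. By Lemma 6(b), its weight grows by a factor of at most $1+K\nu\zeta$. To obtain the true query, we add the correction $\mathsf P_{X_t}(V_t-V_\infty)f$, where $\mathsf P_{X_t}$ projects on querying a row of $X_t$. This is a finished term of level $t$.

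The operator in the correction does not depend on $\xi$, and $f$ does not depend on $X_t$. In the reference distribution, a given row lies in $X_t$ with probability $1/N$. The correction therefore has norm at most $\zeta N^{-1/2}\|f\|_t$. After replacing it as above, we have added at most $2\Lambda\zeta/\sqrt N$ times the weight of $f$.

*Bit queries.* The operator $Z_t$ can be expressed in the arguments of $f$. Indeed, the earlier winners determine $Y_1,\ldots,Y_t$. For $s<t$, the formula for $b_s(x)$ remains valid with apparent types, and $b_t(x)=1$ exactly when the apparent type of $x$ is at most $t$. This expression does not distinguish between types above $t$. We apply it to $f$, which preserves the weight by Lemma 6(a).

The run actually applies $Z_m$ with $m\in\{t_1,K\}$, so we have made an error. Every set $\alpha$ occurring in $f$ has at most $T$ elements. In the reference distribution, the keys $Y_{t+1},\ldots,Y_K$ are uniform and independent of the arguments of $f$. A fixed such set contains $d$ columns of one of them with probability at most

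$$K2^L(T/M)^d\le K2^LM^{-10}.$$

By (3), the root mean square of the error in the reference distribution is at most $M^{-4}\|f\|_t$ for large $M$.

*Adding up.* By (4), the total weight, discarded terms included, never exceeds

$$4\big(1+K\nu\zeta+2\Lambda\zeta/\sqrt N\big)^q\le8e^\lambda .$$

The norms of the discarded terms thus add up to at most $8e^\lambda\Lambda^{-\lambda}$, and the errors from bit queries add up to at most $8e^\lambda qM^{-4}$. Lemma 5 converts these into bounds on $\|\cdot\|_{\mathcal T}$ at the price of a factor $2^{g\lambda}$. The remainder of either run is unitary for each $(\tau,X)$, so it does not enlarge the errors. Both runs therefore end within $8e^\lambda2^{g\lambda}(\Lambda^{-\lambda}+qM^{-4})$ of the same sum of waiting terms. □

*Proof of Theorem 2* We replace the oracle one slice at a time, in a hybrid argument (Bennett et al. 1997). By Lemma 7, the true final state and $\psi_J$ differ in $\|\cdot\|_{\mathcal T}$ by at most

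$$16\cdot2^{(g+2)\lambda}\big(J\Lambda^{-\lambda}+TM^{-4}\big).$$

We have $J\le2^{(g+2)\lambda}\le M$. For the first inequality, either $\lambda=K-1$ and $J=1$, or $2^{(g+2)\lambda}\ge M/2^{g+2}\ge K$. The difference is thus at most $16\cdot4^{-5\lambda}+16M^{-2}\le1/64+o(1)$.

Since $J\lambda\le K-1$, the state $\psi_J$ depends only on $\tau$ and $X_1,\ldots,X_{K-1}$, which are independent of $Y_{K+1}$. It yields the right answer with probability at most $M^{-L}$. The true run therefore succeeds with probability at most $(1/64)^2+o(1)$, although its input satisfies the promise with probability $1-o(1)$. □

## 6 The lower bound for initialization

We now make the greedy rule solve relay problems. We first show that symmetric distances of small range can simulate a process that is easier to program.

### 6.1 Programming the greedy rule

**Definition 3** (Scheduled process) A *scheduled process* has a set of *items*, integers $f_1(a),\ldots,f_w(a)$ for each item $a$, integer *influences* $F(a,b)$ that need not be symmetric, and sets of items $E_1,\ldots,E_m$. The initial *score* of $a$ is $\sum_hf_h(a)$. Step $j$ chooses an unchosen item $a\in E_j$ of maximum score, and adds $F(a,b)$ to the score of every other item $b$.

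The process is *$H$-bounded* if all $|f_h(a)|$ and $|F(a,b)|$ are at most $H$, and the scores of the unchosen items always lie strictly between $-H$ and $H$.

**Lemma 8** (Simulation by distances) *Consider an $H$-bounded process with $n'$ items, where $H$ is an integer, and let $n>3n'+2w+m$. There is a dataset of $n$ points and range $48H$ in which all but $3n'+2w+m$ points are* start points *with the following property. If $\mu_1$ is a start point, the items among the first $1+2w+4m$ greedy centres form a run of the process, provided that no step lacks an eligible item. Each distance depends on at most one of the numbers $f_h(a)$ and $F(a,b)$.*

*Proof* Besides the start points, we use *prelude* points $p_1,\ldots,p_{2w}$, *clocks* $c_1,\ldots,c_m$, and three points $a,a',a''$ for each item $a$. Let $G=8H$, let $\chi_j$ be the indicator function of $E_j$, and let $\chi_0=0$. Set $Dist=D+3G+W$ on distinct points, where $W$ is symmetric, is given by the table, and is zero on all other pairs. Here $o$ is any start point, $a\ne b$ are items, and $z$ is any point outside the start and prelude points. We put $f_h(z)=0$ if $z$ is not an item.

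| Pair | Value of $W$ |
|---|---|
| two start points | $-3G$ |
| $(o,p_1)$ and $(p_h,p_{h+1})$ | $2G$ |
| $(o,c_1)$ | $G$ |
| $(o,a')$ and $(o,a'')$ | $-G$ |
| $(p_h,z)$ | $f_h(z)-H$ if $h\le w$, and $H$ if $h>w$ |
| $(a,b)$, and two non-consecutive clocks | $-G$ |
| $(c_j,a)$ | $G+2H(\chi_j(a)-\chi_{j-1}(a))$ |
| $(c_j,a')$ | $-2H(\chi_j(a)-\chi_{j-1}(a))$ |
| $(a,a')$ and $(a',a'')$ | $3G$ |
| $(a'',b)$ | $F(a,b)$ |
| $(a'',b')$ | $-F(a,b)$ |

The range is $6G=48H$. The greedy rule takes the unchosen point with the largest *total* of $W$ towards the chosen points. Unchosen start points always have total at most $0$, and will never be taken.

After $o,p_1,\ldots,p_{h-1}$, the point $p_h$ has total $2G$ and every other point has less than $G+H$. Thus the prelude is chosen first, and it gives each item $b$ its initial score $\mathrm{sc}_0(b)$.

We claim that step $j$ of the process is then simulated by four centres $c_j,a,a',a''$. Write $\mathrm{sc}(b)$ for the current score. The invariant before step $j$ is that $c_j$ has total $G$, the later clocks have total $0$, and for each unchosen item $b$ the points $b,b',b''$ have totals

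$$\mathrm{sc}(b)+2H\chi_{j-1}(b),\qquad -G-2H\chi_{j-1}(b)-\mathrm{sc}(b)+\mathrm{sc}_0(b),\qquad -G .$$

This holds for $j=1$. Assuming it for $j$, the next four centres are as follows.

1. The clock $c_j$ is chosen, since $G>3H$.
2. Each item now has total $G+2H\chi_j(b)+\mathrm{sc}(b)$, and all other totals are at most $0$. Hence an item $a\in E_j$ of maximum score is chosen.
3. Now $a'$ has more than $2G-4H=12H$. The clocks have at most $10H$, the items less than $3H$, and the other points at most $0$. Hence $a'$ is chosen.
4. Now $a''$ has $2G$ and every other point has at most $G$. Hence $a''$ is chosen.

Together, $a$ and $a'$ add $G$ to every clock and $0$ to every $b''$. The point $a''$ adds $F(a,b)$ to $b$ and subtracts it from $b'$. This restores the invariant. □

**Lemma 9** (Solving relays by a scheduled process) *Fix $d$ and $r$. Consider $P$ instances of the relay problem satisfying (1), with $PK\le M\le n$. There is a randomized construction of an $O(K\log n)$-bounded process, with $O(PN+M\log n)$ items and $O(PK)$ steps, which with probability $1-o(1)$ can be run to completion and chooses the winners of all the instances, round by round. Each number $f_h(a)$ or $F(a,b)$ depends on at most one input symbol.*

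*Proof* The instances share $LM$ *positions* $(i,y)\in[L]\times[Q]^r$. Independently for each instance and each $i$, a uniform random bijection assigns the columns $(i,\cdot)$ of that instance to the positions $(i,\cdot)$. The keys $Y_1,\ldots,Y_K$ of an instance use a given position at most once, and do so with probability $K/M$. Since $PK\le M$, the probability that at least $h$ instances use it is at most $1/h!$. With probability $1-o(1)$, no position is used by more than $\lceil\log n\rceil$ instances.

Below, $u$ is an instance, $t\le K$ is a round, $j=(i,l)$ is a group, $z$ is a digit, and $\omega\in\{0,1\}^L$ is a pattern of even parity. Unspecified scores and influences are zero. Initial scores that do not depend on the input are placed in $f_1$. There are four kinds of items.

- *Rows.* For a row $x$, the number $f_h(x)$ is $-2$ times its $h$th share, so that its initial score is $-2\tau(x)$.
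- *Sentinels.* For each $(u,t,\omega,j)$, there is a sentinel of score $-2t-1$.
- *Column items.* For each position $(i,y)$, pattern $\omega$ and sign, there are $\lceil\log n\rceil$ copies. A positive copy subtracts $2K$ from every row whose bit at this position differs from $\omega_i$. A negative copy adds $2K$ to the same rows.
- *Digit items* $(u,t,j,z,\pm)$. Such an item adds $\pm1$ to the column items at each position $(i,\cdot)$ whose column in instance $u$ has $l$th coordinate $z$.

The item $(u,t,j,z,+)$ has initial score $1$ if $z$ is digit number $j$ of $Y_1$. It receives $1$ from every row of instance $u$ with group $j$ and digit $z$. It adds $1$ to $(u,t,j,z,-)$, and it subtracts $1$ from $(u,t',j,z,+)$ for all $t'>t$.

The instances are treated one after another. Round $t$ of instance $u$ has the following schedule, which consists of $2g+2^{L-1}(2L+g)=O(1)$ steps.

1. For each $j$, choose among the items $(u,t,j,\cdot,+)$.
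2. For each even pattern $\omega$, do three things. First, for each $i$, choose among the positive column items with pattern $\omega$ at positions $(i,\cdot)$. Next, for each $j$, choose among the rows of group $j$ of instance $u$ and the sentinel $(u,t,\omega,j)$. Finally, for each $i$, choose among the negative column items with pattern $\omega$ at positions $(i,\cdot)$.
3. For each $j$, choose among the items $(u,t,j,\cdot,-)$.

Suppose that the earlier rounds have chosen the right rows and digit items. The score of $(u,t,j,z,+)$ then telescopes to $1$ if $z$ is digit number $j$ of $Y_t$, and to $0$ otherwise. After Part 1, the column items at the positions of $Y_t$ have score $r$ and all others have less. So Part 2 chooses column items at these positions, and enough copies are available.

While the positive copies are in effect, a row has score $-2\tau(x)$ if its bits on $Y_t$ equal $\omega$, and at most $-2K-2$ otherwise. It beats the sentinel exactly when it matches $\omega$ and has type at most $t$, and it never ties with it. By the promise, the rows chosen in Part 2 are exactly those of $X_t$. The negative copies restore the scores of the rows of all instances, and Part 3 restores those of the column items.

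All scores and influences are $O(K)$ in absolute value, and the shares are $O(K\log n)$. There are $2gPKQ=O(PN)$ digit items, because $KQ\le N$. □

### 6.2 Choosing the parameters

**Theorem 3** (Lower bound for the initialization of the cluster centres) *For every $\varepsilon\in(0,1)$, there is a constant $C\ge1$ with the following property. If $2\le k\le n^{1-\varepsilon}$ and $R\ge C\log n$, computing the greedy centres for distances of range $R$ requires*

$$\Omega\big(k^{3/2}\sqrt{n\kappa}\big)\ \textit{queries, where}\quad \kappa=\min\Big\{k,\ \frac R{\log n},\ \Big(\frac{n^{1-\varepsilon}}k\Big)^{1/3}\Big\}.$$

*The implied constant depends only on $\varepsilon$. The bound also holds if $\mu_1$ is uniformly random.*

*Proof* Let $r=\lceil4/\varepsilon\rceil$ and $\delta=\varepsilon/3$. Let $\beta>0$ be a sufficiently small constant depending on $\varepsilon$, and let $n$ be large.

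If $k<2/\beta$, the claimed bound is $\Omega(\sqrt n)$. It follows from the lower bound for search (Bennett et al. 1997), by hiding one point at distance $D+1$ from all the others and setting the remaining distances to $D$. Otherwise, set

$$K=\max\{2,\lfloor\beta\kappa\rfloor\},\quad P=\lfloor\beta k/K\rfloor,\quad w=\lfloor k/8\rfloor,\quad Q=\big\lfloor(n/\log^2n)^{1/r}\big\rfloor .$$

Then $P\ge1$. Let $N$ be the largest multiple of $Q$ not exceeding $\beta n/P$. We have $nK/(2k)\le N\le2nK/k$ and $M=(1-o(1))\,n/\log^2n$. Using $K^3\le8n^{1-\varepsilon}/k$, we obtain

$$Q^2\le n^\varepsilon\le N,\qquad K^4\le N,\qquad Kw\sqrt N\le n^{1-\varepsilon/2}\le M^{1-\delta},\qquad PK\le k\le M.$$

By Theorem 2 and the direct sum theorem, solving $P$ instances of the relay problem requires

$$\Omega\big(PKw\sqrt N\big)=\Omega\big(k^2\sqrt{nK/k}\big)=\Omega\big(k^{3/2}\sqrt{n\kappa}\big)$$

queries.

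Apply Lemmas 9 and 8 to these instances. The construction needs $1+2w+O(\beta k)\le k$ centres. It has $O(\beta n)+o(n)\le n/10$ points other than start points. Its range is $O(K\log n)$, which is at most $R$ if $\beta$ is small and $C$ is large. Each distance query is simulated with $O(1)$ queries to the instances.

An algorithm for the greedy centres therefore solves all the instances. Even if $\mu_1$ is random, it does so with probability at least $2/3-1/10-o(1)$, which a constant number of repetitions and a majority vote raise above $2/3$. □

The offset $D$ plays no role in the proof, so we may take $D=3nR$. A chosen point is at distance zero from itself, and its sum is then smaller than that of every unchosen point. Thus allowing repeated centres changes nothing. Moreover, every real vector $z$ whose coordinates add up to zero satisfies

$$\sum_{x,y}z_xz_y\,Dist(x,y)^2\le(-D^2+3nDR)\,\|z\|^2=0.$$

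By the criterion of Schoenberg (1935), these distances are realized by points of $\mathbb R^{n-1}$.

**Corollary 1** (Tight bounds) *Fix $\varepsilon>0$, and let $C$ be sufficiently large in terms of $\varepsilon$. For $k\ge2$, the quantum query complexity of computing the greedy centres is*

(a) *$\Theta(k^2\sqrt n)$ if $k\le n^{1/4-\varepsilon}$ and $R\ge Ck\log n$;*

(b) *$\tilde\Theta\big(k^{3/2}\sqrt{n\min\{k,R\}}\big)$ if $R\ge C\log n$ and $k\min\{k,R\}^3\le n^{1-\varepsilon}$.*

*Proof* The upper bounds are Lemma 1 and Theorem 1. For (a), Theorem 3 applied with $4\varepsilon$ has $\kappa=k$. For (b), it has $\kappa\ge\min\{k,R\}/\log n$. □

## 7 Conclusion and open questions

For $k\le n^{1/4-\varepsilon}$ and sufficiently precise distances, recomputing every sum in every search is optimal: finding the greedy centres costs at least a constant times $k$ more than checking them. For coarse distances, much of this work can be avoided. Table 1 collects the bounds. Its last row follows from Theorem 3 with $\kappa=(n^{1-\varepsilon}/k)^{1/3}$.

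**Table 1** Quantum query complexity of the exact greedy centres. The previous bounds were $\Omega(\sqrt n)$ and $O(\min\{k^2\sqrt n,kn\})$.

| Number of centres | Range of the distances | Lower bound | Upper bound |
|---|---|---|---|
| $k\le n^{1/4-\varepsilon}$ | $R\ge Ck\log n$ | $\Omega(k^2\sqrt n)$ | $O(k^2\sqrt n)$ |
| $kR^3\le n^{1-\varepsilon}$ | $C\log n\le R\le k$ | $\tilde\Omega(k^{3/2}\sqrt{nR})$ | $\tilde O(k^{3/2}\sqrt{nR})$ |
| $n^{1/4}\le k\le n^{1-\varepsilon}$ | $R\ge Ck\log n$ | $\Omega(k^{4/3}n^{2/3-\varepsilon/6})$ | $O(\min\{k^2\sqrt n,kn\})$ |

The main open question is the gap in the last row. At $k=n^{1/4}$, the budget $k^2\sqrt n$ reaches $n$. Slightly beyond this point, an algorithm can read a few whole rows of our relay instance and look for the keys among their parities. Extending the tight bound would thus call for a different way of hiding the keys.

Our hard datasets are high-dimensional, and the proof uses exact maximization. It does not settle the complexity in low dimension or for approximate choices of centres. Nor does it cover the rule of González (1985), which uses the minimum of the distances instead of their sum, because the cancellations of Sect. 6 are not available for a minimum.
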